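\documentclass[amsmath,amssymb,aps,pre,reprint]{revtex4-2}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{Gamblers Take Turns: Competition Among Many Strains in the Fermi Process with a Switching Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a fluctuating environment, a risk-prone mutant can displace a resident with a higher mean payoff. Here we ask what happens when many such gamblers compete at once, in the Fermi process with frequency-independent payoffs and a finite-state Markovian environment. For an infinite population, generic payoffs and almost every initial composition, we prove that each strain has a long-run share that does not depend on the speed of switching. With two equally likely environmental states, only the strain with the largest mean payoff has a positive share. With two unequally likely states, any odd number of strains can have positive shares, for an open set of payoffs. These strains take turns: a single one makes up nearly the whole population most of the time, and the number of takeovers grows as $t^{1/2}$, up to logarithmic factors. For $m$ strains, at least $2m-1$ environmental states and almost all payoffs, no more than three strains are ever common together at late times. In a population of large finite size $N$ with a uniformly random initial composition, a community in which every strain has a positive share loses its first member after a time of order $(\ln N)^2$, up to a factor $\ln\ln N$.
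\end{abstract}

\maketitle

\section{Introduction}

Organisms respond to unpredictable conditions in different ways. Generalists perform similarly in all circumstances, while specialists accept heavy losses in some environments in return for gains in others. The simplest theory leaves no lasting room for this variety. If each strain grows at a rate set by the environment alone, the one with the largest geometric mean fitness excludes the rest \cite{Lewontin}.

Calvo, Mu\~noz and Galla \cite{Calvo} studied risk-averse and risk-prone strategies in a different setting, where individuals compete in pairs and the winner is chosen by the Fermi rule. They compared one mutant with one resident in a two-state environment. A mutant can then profit from ``gambling'', that is, from raising its payoff variance at the cost of its mean payoff. Whether it does depends on the skewness and the time scale of the environment. Their model excludes simultaneous mutants, but they close by suggesting that such strategies might enhance biodiversity (see also \cite{Doebeli}).

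Here we ask how many gamblers this model can sustain, and in what sense. With two strains, a lasting mixture requires fine tuning, because the two invasion rates are exactly opposite. The Fermi rule is nonlinear, however, so invasion rates need not add up along a chain of strains. The average of two strict hierarchies can therefore contain cycles.

For infinitely fast switching, the problem reduces to the replicator equation of a zero-sum game, which is well understood: generically, an odd number of strains persist, all with frequencies bounded away from zero \cite{Akin,Knebel}. Allesina and Levine \cite{Allesina} used such games to obtain coexistence from several limiting factors, each with its own ranking of species.

Less is known when the noise does not average out. The closest rigorous work is that of Hofbauer and Imhof \cite{HI} on replicator dynamics with white-noise payoffs. They prove that time averages converge when the process is positive recurrent, and that zero-sum games are never positive recurrent. In the null-recurrent case they obtain convergence along suitable sequences of times. White noise is also known to push zero-sum learning dynamics towards the boundary \cite{Cauvin}. Noise with a finite correlation time is harder, since the population can track the environment. In general games, tracking a periodic environment can change which strains persist \cite{Allahverdyan}. West, Mobilia and Rucklidge \cite{West} simulated three cyclically competing species with one switching rate. Holding the product of population size and switching rate fixed, they found extinction times proportional to the population size.

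As we show below, for generic payoffs and almost all initial conditions, the averaged game gives the correct long-run shares of an infinite population at every switching rate. Two environmental states can support any odd number of strains, provided that they are not equally likely. The averaged game is misleading in another respect: at any finite switching rate, the strains occupy the population in succession, with ever longer reigns. We determine the exponent of this slowing down. We then bound the number of strains that can be common together when the environment has many states, and find the lifetime of the community in a finite population. All proofs are given in the appendices.

\section{Model definition and setup}

\subsection{Demographic dynamics}

A well-mixed population of $N$ individuals contains $m\geq2$ strains. Strain $k$ has $i_k$ members, frequency $x_k=i_k/N$, and payoff $a_{k,\omega}$ in environment $\omega$. We use the continuous-time version of the process in \cite{Calvo}, with time measured in generations. An individual of strain $l$ is replaced by one of strain $k\neq l$ at total rate
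\be\label{eq:rates}
\frac{i_ki_l}{N}\,\frac{1}{1+e^{-\beta(a_{k,\omega}-a_{l,\omega})}}
=\frac{i_ki_l}{N}\,\frac{1+A^\omega_{kl}}{2},
\ee
where $0<\beta<\infty$ is the strength of selection and
\be
A^\omega_{kl}=\tanh\left[\frac{\beta}{2}(a_{k,\omega}-a_{l,\omega})\right].
\ee
In an infinite population the frequencies obey
\be\label{eq:pdmp}
\dot x_k=x_k\,(A^{\omega(t)}x)_k .
\ee
For $m=2$ this is the piecewise-deterministic process of \cite{Calvo}.

\subsection{Stochastic environments}

The environment is an irreducible Markov chain on $n\geq2$ states. Its generator $Q$ does not depend on $N$ or on the population. It starts from its stationary distribution $(p_\omega)$, independently of the initial composition. The setting of \cite{Calvo} is $n=2$.

A bar denotes an average over $p$ at fixed composition. In particular,
\be
\bar A=\sum_\omega p_\omega A^\omega .
\ee
The mean payoff of strain $k$ is $\mu_k=\sum_\omega p_\omega a_{k,\omega}$.

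\subsection{Generic payoffs, dominance and takeovers}

We call the payoffs \emph{generic} if every principal submatrix of $\bar A$ of even order is invertible. Generic payoffs form an open set of full measure (Appendix~\ref{app:game}).

Instantaneous diversity is measured by the heterozygosity $h=1-\sum_kx_k^2$. We fix any $0<\epsilon<1/2$ and say that strain $k$ \emph{dominates} when $x_k\geq1-\epsilon$. A \emph{takeover} occurs when a strain starts to dominate and the last strain to dominate was a different one.

Throughout, $c$ and $C$ are positive constants, independent of $t$ and $N$, which may change from line to line. ``Almost every'' refers to Lebesgue measure.

\section{Long-term fate of the strains in infinite populations: Analytical results}

\subsection{Fast-switching limit}

For infinitely fast switching, $A^{\omega(t)}$ in Eq.~(\ref{eq:pdmp}) is replaced by the antisymmetric matrix $\bar A$. For generic payoffs there is exactly one probability vector $x^*$ with
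\be\label{eq:nash}
(\bar Ax^*)_k\leq0\quad\text{for all }k .
\ee
Its support $S$ has an odd number of elements, and the inequality is strict precisely for $k\notin S$. These facts are known \cite{Akin,Knebel}, and we recall their proof in Appendix~\ref{app:game}. We call the strains in $S$ the \emph{survivors}.

Along the averaged dynamics, the function
\be\label{eq:H}
H=-\sum_kx_k^*\ln x_k
\ee
satisfies $\dot H=x\cdot\bar Ax^*\leq0$. In this limit, therefore, all survivors remain common at all times.

\subsection{Arbitrary switching rates}

Only part of this picture remains true at finite rates.

\begin{theorem}\label{th:turns}
Let the payoffs be generic. For almost every initial composition, the solution of Eq.~(\ref{eq:pdmp}) has the following properties with probability one as $t\to\infty$.

(a) For every strain $k$,
\begin{align}
\int_0^tx_k(s)\,ds&=x_k^*\,t+O(\sqrt{t\ln t}),\label{eq:shares}\\
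\ln x_k(t)&=(\bar Ax^*)_k\,t+O(\sqrt{t\ln t}).\label{eq:logs}
\end{align}

(b) One has $\int_0^th\,ds=O(\sqrt{t\ln t})$, and strain $k$ dominates for a total time $x_k^*t+O(\sqrt{t\ln t})$.

(c) If there is more than one survivor, both $\int_0^th\,ds$ and the number of takeovers up to time $t$ lie between $c\sqrt{t/\ln t}$ and $C\sqrt{t\ln t}$ for all large $t$.
\end{theorem}

Strains outside $S$ thus decay exponentially, while each survivor keeps returning to dominance. The vector $x^*$ depends on the environment only through $p$, so multiplying all switching rates by a constant does not change the shares.

The proof rests on two observations (Appendices~\ref{app:track} and \ref{app:turns}). First, the flow in every environment preserves volume in the coordinates $\ln(x_k/x_m)$. Only a polynomially large volume can be reached by time $t$, and this prevents the population from staying correlated with the environment. Second, selection raises the population's average payoff between switches, at a rate which on averaging over environments is at least $ch$. These gains must be lost again at the switches. Systematic losses would require the very correlation that has just been excluded, so $h$ must usually be small.

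The resulting dynamics differ from those near an attracting heteroclinic cycle, where reigns lengthen geometrically and time averages do not converge \cite{Gaunersdorfer}. Here the mean length of a reign up to time $t$ is $t^{1/2+o(1)}$, and time averages do converge.

In summary, $x_k^*$ is the fraction of time for which strain $k$ makes up nearly the whole population.

\subsection{Influence of the skewness of the environment}

We now return to two environmental states and ask which communities of survivors can occur.

\begin{theorem}\label{th:two}
Let $n=2$ and $p_1\leq p_2$.

(a) If $p_1=p_2$ and the payoffs are generic, the only survivor is the strain with the largest mean payoff.

(b) Let $p_1<p_2$ and let $m\geq3$ be odd. For almost every choice of the payoffs $a_{k,1}$ and of a strictly positive probability vector $q$, there are payoffs $a_{k,2}$, unique up to a common additive constant, such that the payoffs are generic and $x^*=q$. All $m$ strains still survive after any sufficiently small change of the payoffs.

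(c) Let $p_1<p_2$ and let the payoffs be generic. Then the survivors can be ordered so that $a_{k,2}$ strictly increases, while both $a_{k,1}$ and $\mu_k$ strictly decrease.
\end{theorem}

Part (c) has a direct meaning in the language of \cite{Calvo}. Take the survivor with the largest mean payoff as the generalist, and measure payoffs relative to it. Each later survivor then has a lower mean payoff and a higher payoff variance than the one before, and it specializes in the more likely state. Every community is thus a ladder of increasingly bold ``safe'' gamblers.

As an example, take $\beta=1$, $p_1=1/4$ and
\be
(a_{k,1},a_{k,2})=(0,0),\ (-6,\tfrac12),\ (-12,1).
\ee
The mean payoffs are $0$, $-9/8$ and $-9/4$. One finds $\bar A_{12}=\bar A_{23}\approx0.065$ and $\bar A_{31}\approx0.097$. The generalist beats the moderate gambler, which beats the bold gambler, which beats the generalist. The shares are $x^*\approx(0.29,0.43,0.29)$. The moderate gambler, which would be excluded by the generalist alone, has the largest share.

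In summary, a symmetric two-state environment generically supports one strain, whereas any asymmetry makes room for arbitrarily many.

\subsection{How many strains can be common at once?}

Theorem~\ref{th:turns} still allows rare episodes in which many survivors are common together. A heuristic count suggests a limit. By Eq.~(\ref{eq:logs}), the log-frequencies of the survivors range over distances of about $t^{1/2}$. If they are well spread out, $j$ strains are common at time $t$ with probability about $t^{-(j-1)/2}$. This is integrable in time exactly when $j\geq4$. We can prove the required spreading when the environment has enough states.

\begin{theorem}\label{th:three}
(a) Let $m\geq4$, $n\geq2m-1$ and $0<\gamma<1/4$. For almost all payoffs and almost every initial composition, with probability one the fourth-largest frequency is at most $\exp(-t^\gamma)$ for all large $t$.

(b) Let $m=3$ and $n\geq2$, with generic payoffs for which all three strains survive. For almost every initial composition, with probability one $\limsup_{t\to\infty}\min_kx_k(t)>0$.
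\end{theorem}

Part (a) covers communities with any odd number of survivors. Indeed, for $n\geq3$ one can use the payoffs $a_{k,1}$ of Theorem~\ref{th:two}(b) in the least likely state and the payoffs $a_{k,2}$ in all others. All $m$ strains then survive in a neighborhood of these payoffs.

In summary, in such environments every survivor takes over infinitely often, yet there is a last time at which four are common together. In a community of three survivors, all three are common together at arbitrarily late times.

\section{Finite population sizes}

In a finite population, the deepening busts eventually remove a strain. Let $\tau$ be the first time at which some $i_k$ vanishes in the process (\ref{eq:rates}).

\begin{theorem}\label{th:finite}
Let the payoffs be generic, and let the initial composition be uniformly distributed among those with all $i_k\geq1$. The following bounds hold with probability tending to one as $N\to\infty$. If all $m$ strains are survivors, then
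\be
c\,\frac{(\ln N)^2}{\ln\ln N}\leq\tau\leq C\,(\ln N)^2\ln\ln N .
\ee
Otherwise, $c\ln N\leq\tau\leq C\ln N$.
\end{theorem}

A lifetime of order $(\ln N)^2$ is known for two species whose average fitnesses are tuned to be equal \cite{Danino}. Here it occurs, up to a factor $\ln\ln N$, for an open set of payoffs and any odd number $m\geq3$ of strains. It is much shorter than the lifetime of order $N$ of a three-species zero-sum cycle without environmental noise \cite{Dobrinevski}.

\section{Summary and conclusions}

We have studied the competition of many strains under the Fermi rule in a switching environment. For generic payoffs and almost all initial conditions, the stationary distribution of the environment decides which strains survive in an infinite population, and with which shares. Two unequally likely states suffice for any odd number of survivors, which are then ordered by the size of their gamble.

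Gambling can thus sustain unlimited diversity in a census accumulated over time, while a census at a typical late instant finds essentially one strain. The fast-switching approximation misses this distinction at every finite switching rate. In finite populations without immigration or mutation, the full community lasts only about $(\ln N)^2$ generations.

Some questions remain open. We have not proved Theorem~\ref{th:three}(a) for two environmental states and five or more survivors, because the noise then acts in a single direction at each point. We also do not know whether the exceptional null set of initial conditions in Theorem~\ref{th:turns} contains any interior composition, and we do not claim that our logarithmic factors are optimal.

\onecolumngrid
\appendix

\section{Equilibrium of the averaged game}\label{app:game}

Each principal minor of $\bar A$ is analytic in the payoffs. Suppose that $a_{k,\omega}=a_k$ for all $\omega$, with distinct $a_k$. Then $\bar A_{kl}=(b_k-b_l)/(b_k+b_l)$ with $b_k=e^{\beta a_k}$. By Schur's identity \cite{Schur}, a matrix of this form and of even order has determinant $\prod_{k<l}\bar A_{kl}^2\neq0$. Generic payoffs therefore form an open set of full measure. They satisfy $\bar A_{kl}\neq0$ for $k\neq l$, so no two strains have the same payoffs in all environments.

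\begin{lemma}\label{lem:game}
For generic payoffs, Eq.~(\ref{eq:nash}) has a unique solution $x^*$ among probability vectors. Its support $S$ has odd size, and $(\bar Ax^*)_k<0$ exactly when $k\notin S$. If $\eta\geq0$, $X_k\geq0$, $\sum_kX_k=t$ and $(\bar AX)_k\leq\eta$ for all $k$, then $|X-tx^*|\leq C\eta$.
\end{lemma}

\emph{Proof.} Tucker's theorem \cite{Tucker} states that for every real antisymmetric matrix $\bar A$ there is a vector $x^*\geq0$ with $\bar Ax^*\leq0$ and $x^*-\bar Ax^*>0$ componentwise. Normalize it to have sum one. Since $x^*\cdot\bar Ax^*=0$, the vector $\bar Ax^*$ vanishes on $S$, and it is negative elsewhere. The submatrix $\bar A_S$ is therefore singular. By genericity, $|S|$ is odd and the kernel of $\bar A_S$ is spanned by $x^*$.

For $X$ as in the statement, antisymmetry gives
\be
0\leq\sum_{k\notin S}|(\bar Ax^*)_k|\,X_k=\sum_{k\in S}x^*_k(\bar AX)_k\leq\eta .
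\ee
Hence $X_k=O(\eta)$ outside $S$. The numbers $(\bar AX)_k$ with $k\in S$ are at most $\eta$ and have a nonnegative weighted mean, so they too are $O(\eta)$. Thus $\bar A_SX_S=O(\eta)$, and $X$ lies within $O(\eta)$ of a multiple of $x^*$. Summing the components identifies the multiple. The case $\eta=0$ gives uniqueness. \hfill$\square$

\section{The population cannot track the environment}\label{app:track}

Call a function $F(x,\omega)$ \emph{centered} if $\bar F(x)=0$ for every $x$. For instance, $F-\bar F$ and $QF$ are centered for every $F$. For a function $u$ of the environment, write $u'=u-\bar u$. By irreducibility there is $\nu>0$ such that $\langle u,Qu\rangle_p\leq-\nu\|u'\|_p^2$, where the inner product and the norm are those of $L^2(p)$.

The next lemma uses the Feynman--Kac method of Wu \cite{Wu}. We apply it with a measure that need not be finite, and with a spectral gap only in the environmental variable.

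\begin{lemma}\label{lem:track}
Suppose that there is a measure $\lambda$ on compositions such that, in each fixed environment, the population dynamics (possibly killed) define a strongly continuous contraction semigroup on $L^2(\lambda)$. Let $x(0)$ have density $\rho$ with respect to $\lambda$. If $F$ is centered and $|F|\leq1$, then for every measurable set $E$ and all $t,z>0$,
\be\label{eq:track}
\mathbb P\left(\Big|\int_0^tF\big(x(s),\omega(s)\big)\,ds\Big|\geq z,\ x(t)\in E\right)
\leq2\,\|\rho\|_{L^2(\lambda)}\,\lambda(E)^{1/2}\,e^{-\nu z^2/(8t)} .
\ee
\end{lemma}

\emph{Proof.} On $L^2(\lambda\otimes p)$, the operators $u\mapsto\mathbb E_{x,\omega}[e^{\theta\int_0^tF}u(x(t),\omega(t))]$ form a semigroup with generator $\mathcal D+Q+\theta F$. Here $\mathcal D$ generates the dynamics with the environment frozen, so $\langle u,\mathcal Du\rangle\leq0$, and $Q+\theta F$ is bounded. At fixed $x$ and for $|\theta|\leq\nu/2$, centering gives
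\be
\langle u,(Q+\theta F)u\rangle_p
\leq-\nu\|u'\|_p^2+|\theta|\left(2|\bar u|\,\|u'\|_p+\|u'\|_p^2\right)
\leq\frac{2\theta^2}{\nu}\,\bar u^2 .
\ee
The semigroup therefore has norm at most $e^{2\theta^2t/\nu}$. Applying it to $1_E$ and pairing with $\rho$ yields
\be
\mathbb E\left[e^{\theta\int_0^tF}\,1_E(x(t))\right]\leq\|\rho\|_{L^2(\lambda)}\,\lambda(E)^{1/2}e^{2\theta^2t/\nu}.
\ee
We may assume $z\leq t$, since the event is otherwise empty. Markov's inequality with $\theta=\pm\nu z/(4t)$ gives the result. \hfill$\square$

For the infinite population, put $d=m-1$ and $y_k=\ln(x_k/x_m)$ for $k\leq d$. Then $\dot y=v^\omega$, where $v^\omega_k=(A^\omega x)_k-(A^\omega x)_m$. These vector fields and all their derivatives are bounded on $\mathbb R^d$. Using $\partial x_l/\partial y_k=x_k(\delta_{kl}-x_l)$, we find
\be
\nabla\cdot v^\omega=\sum_{k=1}^mx_k\left[A^\omega_{kk}-(A^\omega x)_k-A^\omega_{mk}+(A^\omega x)_m\right]=0 ,
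\ee
where the added term $k=m$ vanishes. This is the known invariance of the density $\prod_kx_k^{-1}$ in zero-sum games \cite{Akin,HI}. Lemma~\ref{lem:track} thus applies with $\lambda$ equal to Lebesgue measure in $y$.

Take $y(0)$ uniform in a ball. Then $y(t)$ always lies in a ball $E$ of radius $C(1+t)$. With $z=K\sqrt{t\ln t}$, the bound (\ref{eq:track}) is $O(t^{d/2-\nu K^2/8})$, which is summable over integer times for large $K$. The Borel--Cantelli lemma and Fubini's theorem show that, for each bounded centered $F$ and almost every initial composition, with probability one
\be\label{eq:centered}
\int_0^tF\big(x(s),\omega(s)\big)\,ds=O(\ell),\qquad\ell=\sqrt{t\ln t}.
\ee

\section{Shares and takeovers: proof of Theorem~\ref{th:turns}}\label{app:turns}

(a) Let $X=\int_0^tx\,ds$. The functions $(A^\omega x-\bar Ax)_k$ are centered. Integrating Eq.~(\ref{eq:pdmp}) and using Eq.~(\ref{eq:centered}) gives
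\be\label{eq:logX}
\ln x_k(t)=(\bar AX)_k+O(\ell).
\ee
The left-hand side is negative, so $(\bar AX)_k\leq C\ell$ for all $k$. Lemma~\ref{lem:game} gives Eq.~(\ref{eq:shares}). Substituting it into Eq.~(\ref{eq:logX}) gives Eq.~(\ref{eq:logs}).

(b) Let $W(x,\omega)=\sum_ka_{k,\omega}x_k$. Between switches,
\be
\dot W=V(x,\omega):=\sum_{k<l}x_kx_l\,(a_{k,\omega}-a_{l,\omega})A^\omega_{kl}.
\ee
Every term is nonnegative, and any two strains differ in some environment. Hence $\bar V\geq ch$. Including the switches,
\be
W(t)-W(0)=\int_0^t\bar V\,ds+\int_0^t(V-\bar V+QW)\,ds+M(t),
\ee
where $M$ is a martingale with bounded jumps and predictable quadratic variation $O(t)$. Bernstein's inequality for martingales and the Borel--Cantelli lemma give $M(t)=O(\ell)$. The second integrand is centered and $W$ is bounded, so $\int_0^th\,ds=O(\ell)$. The statement on dominance now follows from Eq.~(\ref{eq:shares}) and the elementary bound
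\be
\left|1_{\{x_k\geq1-\epsilon\}}-x_k\right|\leq x_k(1-x_k)/\epsilon\leq h/\epsilon .
\ee

(c) When no strain dominates, $h\geq1-\max_kx_k\geq\epsilon$. Since $|\dot x_k|\leq1$, each takeover is immediately preceded by such a period, of length at least $1-2\epsilon$. The number of takeovers is therefore at most $C\int_0^th\,ds=O(\ell)$.

Conversely, (b) shows that for a large constant $K$ and all large $t$, every survivor dominates at some time in each subinterval of $[t/2,t]$ of length $K\ell$. Each such subinterval contains a takeover. There are thus at least $ct/\ell$ takeovers, which also gives the lower bound on $\int_0^th\,ds$. \hfill$\square$

\section{Two-state environments: proof of Theorem~\ref{th:two}}\label{app:two}

Set $u_k=-\beta a_{k,1}/2$, $z_k=\beta a_{k,2}/2$ and $r=p_1/p_2$. Then
\be\label{eq:uz}
\bar A_{kl}=p_2\left[\tanh(z_k-z_l)-r\tanh(u_k-u_l)\right],\qquad
\frac{\beta}{2}\mu_k=p_2(z_k-ru_k).
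\ee

(a) For $r=1$, the entry $\bar A_{kl}$ has the sign of $\mu_k-\mu_l$. The mean payoffs are distinct by genericity, and the population consisting of the strain with the largest one satisfies Eq.~(\ref{eq:nash}).

(b) The condition $\bar Aq=0$ reads
\be\label{eq:BT}
\sum_lq_l\tanh(z_k-z_l)=r\sum_lq_l\tanh(u_k-u_l)\quad\text{for all }k.
\ee
These have the form of Zermelo's likelihood equations for paired comparisons \cite{Zermelo}. They say that $z$ is a critical point of
\be
\sum_{k<l}q_kq_l\left[\ln\cosh(z_k-z_l)-r(z_k-z_l)\tanh(u_k-u_l)\right].
\ee
Modulo constant vectors, this function has a positive definite Hessian, and it tends to infinity with $z$ when $0\leq r<1$. Equation~(\ref{eq:BT}) therefore has a unique solution up to a constant. By the implicit function theorem, the differences $z_k-z_l$ are analytic in $(u,q,r)$.

It remains to check genericity. Fix $0<r<1$ and a set $I$ of strains of even size. The corresponding minor of $\bar A$ is analytic on the connected set of pairs $(u,q)$, so it suffices to show that it is not identically zero.

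Since $m$ is odd, we can pick $j\notin I$. Set $u_j=z_j=0$ and $t_k=\tanh u_k$, and let $q_j\to1$. Equation~(\ref{eq:BT}) gives $\tanh z_k\to rt_k$. By the addition formula for $\tanh$,
\be
-\frac{\bar A_{kl}}{p_1}\to\frac{t_k-t_l}{1-t_kt_l}-\frac{t_k-t_l}{1-r^2t_kt_l}
=\sum_{b,b'\geq1}t_k^{\,b}\,J_{bb'}\,t_l^{\,b'} .
\ee
Here $J$ is antisymmetric and tridiagonal, with $J_{b+1,b}=1-r^{2b}$. Put $t_k=\delta s_k$ for $k\in I$, with distinct nonzero $s_k$. By the Cauchy--Binet formula, the term of lowest order in $\delta$ in the determinant of the limiting submatrix is
\be
\delta^{|I|(|I|+1)}\left[\det\left(s_k^{\,b}\right)_{k\in I,\ 1\leq b\leq|I|}\right]^2\prod_{b\text{ odd},\ b<|I|}(1-r^{2b})^2 .
\ee
This is nonzero by Vandermonde's formula. The payoffs are therefore generic for almost every $(u,q)$, and then $x^*=q$.

Genericity is an open condition. For odd $m$ and generic payoffs, the kernel of $\bar A$ is a line that depends continuously on $\bar A$. It therefore still contains a positive vector after a small perturbation.

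(c) Restrict attention to the survivors, assuming that there are several. Equation~(\ref{eq:BT}) holds with $q=x^*$ and $r=r_0:=p_1/p_2$. Its two sides are values of strictly increasing functions at $z_k$ and at $u_k$, respectively. Thus, for any $0<r<1$, the solution $z$ is ordered in the same way as $u$. A tie would give $\bar A_{kl}=0$, so we may label the survivors such that $u_1<u_2<\cdots$.

Keep $u$ and $q$ fixed, let $r$ vary in $[0,r_0]$, and define
\be
\kappa(r)=\max_{k\neq l}\frac{z_k-z_l}{u_k-u_l}.
\ee
This function is continuous, and $\kappa(0)=0$. We claim that, for $r>0$, $\kappa(r)<1$ implies $\kappa(r)<r$.

The maximum is attained by two neighbors $k$ and $k+1$. For each $l$, the intervals $[z_k-z_l,z_{k+1}-z_l]$ and $[u_k-u_l,u_{k+1}-u_l]$ lie on the same side of zero. Under linear parametrization, each point of the first is at most $\kappa$ times as far from zero as the corresponding point of the second. If $\kappa<1$, the mean $\zeta_l$ of $\cosh^{-2}$ over the first interval thus exceeds its mean $\xi_l$ over the second. Subtracting Eq.~(\ref{eq:BT}) for $k$ from that for $k+1$ gives
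\be
(z_{k+1}-z_k)\sum_lq_l\zeta_l=r\,(u_{k+1}-u_k)\sum_lq_l\xi_l ,
\ee
which proves the claim.

It follows that $\kappa$ never takes the value $r_0$ on $[0,r_0]$. By continuity, $\kappa(r_0)<r_0$. Hence $0<z_{k+1}-z_k<r_0(u_{k+1}-u_k)$ for all $k$, and Eq.~(\ref{eq:uz}) gives the stated ordering. \hfill$\square$

\section{Simultaneously common strains: proof of Theorem~\ref{th:three}}\label{app:three}

\subsection{The noise acts in all directions}

We first show that, for $n\geq2m-1$ and almost all payoffs,
\be\label{eq:span}
\text{the vectors }v^\omega(x)-v^n(x),\ \omega<n,\text{ span }\mathbb R^d\text{ for every }x\text{ in the closed simplex.}
\ee
Fix $x$. A variation $(\alpha_k)$ of the payoffs in state $\omega$ changes $(A^\omega x)_k$ to first order by $\sum_lx_lc_{kl}(\alpha_k-\alpha_l)$, where $c_{kl}=c_{lk}>0$. Suppose that this change is the same for all $k$. Summing against $x_k$ shows that it is zero. Summing against $x_k\alpha_k$ then shows that $\alpha$ is constant on the support of $x$, and the remaining equations show that it is constant everywhere. The map from the payoffs in state $\omega$ to $v^\omega(x)$ therefore has rank $d$.

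If (\ref{eq:span}) fails, there are $x$ and a unit vector $\eta\in\mathbb R^d$ with $\eta\cdot(v^\omega(x)-v^n(x))=0$ for all $\omega<n$. By the rank statement, these $n-1$ equations have independent gradients. Their solutions $(a,x,\eta)$ lie in a manifold of dimension $mn+d+(d-1)-(n-1)<mn$. Its projection to the $mn$-dimensional space of payoffs has measure zero.

\subsection{Spreading of the log-frequencies}

Assume (\ref{eq:span}). We show that for any initial density, every measurable $E\subset\mathbb R^d$ of volume $|E|$, and $t\geq1$,
\be\label{eq:spread}
\mathbb P(y(t)\in E)\leq Ct^{-d/2}|E|+Ce^{-ct}.
\ee

Let $P$ be the transition kernel of $(y,\omega)$ over a short time $\delta$. For given initial and final environments, fix an allowed sequence of states $\omega_0,\dots,\omega_J$ that joins them and visits every state. Write the holding times as $\delta s_0,\dots,\delta s_J$, with $\sum_js_j=1$. The probability density of following this sequence with these times is at least $c(\delta)>0$. Uniformly in the starting point $y$, and in the $C^1$ norm with respect to $s$,
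\be\label{eq:endpoint}
\frac{y(\delta)-y}{\delta}=\sum_js_jv^{\omega_j}(y)+O(\delta).
\ee

Choose an interior point $s^0$ that gives total weight $p_\omega$ to each state. The affine map on the right sends $s^0$ to $\bar v(y)$. By (\ref{eq:span}) and compactness of the closed simplex, its linear part on $\{\sum_js_j=0\}$ is invertible on the orthogonal complement of its kernel, with a uniformly bounded inverse. Fix a small component of $s-s^0$ along the kernel. By the inverse function theorem, the map (\ref{eq:endpoint}) covers a ball of fixed radius about $\bar v(y)$ as the remaining component varies, with bounded Jacobian, provided that $\delta$ is small. Integrating over the kernel component gives a uniform lower bound for the density on this ball.

Let $\Theta$ be the time-$\delta$ map of the averaged flow, so that $\Theta(y)=y+\delta\bar v(y)+O(\delta^2)$. For a fixed small $\delta$ we have shown that
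\be
P=c_0U+(1-c_0)R,\qquad0<c_0<1,
\ee
with Markov kernels $U$ and $R$. The kernel $U$ applies $\Theta$, redraws $\omega$ from $p$, and adds to $y$ a vector that is uniform in a fixed small ball about zero. Both $P$ and $U$ preserve the measure $dy\otimes p$, and hence so does $R$. These operations and their adjoints are therefore contractions on $L^1$ and $L^2$.

We now follow Nash's argument \cite{Nash}. The squared Fourier transform of the uniform distribution on the ball is at most $1-c\min(1,|\xi|^2)$. Let a probability density have squared $L^2$ norm $w$. Its Fourier transform is bounded by one, so convolution with the ball lowers $w$ by at least $cb^2(w-Cb^d)$ for every $0<b\leq1$. After one application of $U$ we have $w\leq C$, and we may take $b^d$ to be a small multiple of $w$. Each further convolution then lowers $w$ by at least $cw^{1+2/d}$, and so raises $w^{-2/d}$ by at least a constant.

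Consequently, any product of $U$'s and $R$'s with $j\geq1$ factors $U$ has norm at most $Cj^{-d/4}$ from $L^1$ to $L^2$. The same argument applies to its adjoint. For $j\geq2$, we split the product into two parts, each containing about half of the $U$'s. This gives the bound $Cj^{-d/2}$ from $L^1$ to $L^\infty$. In the expansion of $P^{\lfloor t/\delta\rfloor}$ the number of factors $U$ is binomial, and it exceeds $ct$ except with exponentially small probability. The remaining fraction of a time step does not increase the $L^\infty$ norm. This proves Eq.~(\ref{eq:spread}).

\subsection{Four strains: proof of part (a)}

Let the payoffs be generic and satisfy (\ref{eq:span}), and let $y(0)$ be uniform in a ball. Put $t_j=j^{1/(1-\gamma)}$, so that $t_{j+1}-t_j=O(t_j^\gamma)$. Suppose that four frequencies exceed $\exp(-t^\gamma)$ at some $t\in[t_j,t_{j+1}]$. Since $|d\ln x_k/dt|\leq1$, the logarithms of these four frequencies are $O(t_j^\gamma)$ at time $t_j$. This confines three independent linear combinations of the components of $y(t_j)$ to intervals of length $O(t_j^\gamma)$.

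By Eq.~(\ref{eq:logs}), with probability one $y(t_j)$ also lies within $t_j^{1/2}\ln t_j$ of the deterministic point $t_j\bar v(x^*)$ for all large $j$. Let $E_j$ be the set of points satisfying both restrictions for some four strains. Then
\be
|E_j|\leq Ct_j^{3\gamma}\,(t_j^{1/2}\ln t_j)^{d-3},\qquad
\mathbb P(y(t_j)\in E_j)\leq Ct_j^{3\gamma-3/2}(\ln t_j)^{d-3}.
\ee
These probabilities are summable, because $(3/2-3\gamma)/(1-\gamma)>1$ for $\gamma<1/4$. The Borel--Cantelli lemma and Fubini's theorem complete the proof. \hfill$\square$

\subsection{Three strains: proof of part (b)}

Now $d=2$. The function in Eq.~(\ref{eq:H}) satisfies $H\geq c|y|$, so $\{H\leq b\}$ has area $O(b^2)$. Moreover, $v^\omega\cdot\nabla H=-x^*\cdot A^\omega x$ is bounded, and it is centered because $\bar Ax^*=0$.

Let $E$ be a bounded set of states $(y,\omega)$, of measure $|E|>0$ under $dy\otimes p$. Let $\mathcal L$ be the generator on $L^2(dy\otimes p)$, and put $u=(\delta-\mathcal L)^{-1}1_E$ for $\delta>0$. Then
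\be
\langle1_E,u\rangle\geq\delta\|u\|^2+\nu\|u-\bar u\|^2 .
\ee
Take $\chi=\psi(\ln H/\ln b)$, where $\psi$ is smooth, equals one on $(-\infty,1]$ and vanishes on $[2,\infty)$. For large $b$ we have $\chi=1$ on $E$. The function $g=v^\omega\cdot\nabla\chi=-\mathcal L^*\chi$ is centered, and
\be
\|g\|^2\leq\frac{C}{(\ln b)^2}\int_{b\leq H\leq b^2}\frac{dy}{H^2}\leq\frac{C}{\ln b}.
\ee
By the Cauchy--Schwarz inequality,
\be
|E|=\langle\chi,(\delta-\mathcal L)u\rangle=\delta\langle\chi,u\rangle+\langle g,u-\bar u\rangle
\leq\left(\delta\|\chi\|^2+\|g\|^2/\nu\right)^{1/2}\langle1_E,u\rangle^{1/2}.
\ee
Let $\delta\to0$ and then $b\to\infty$. It follows that the expected total time spent in $E$, integrated over starting points in $E$, is infinite.

Now let $B$ be any bounded set of states. Let $E_K\subset B$ consist of the starting points from which the total time in $B$ is at most $K$ with probability at least $1/K$. On any trajectory, the times at which the process is in $B$ and has at most time $K$ left to spend there form a set of length at most $K$. By the Markov property, the expected time in $E_K$ is at most $K^2$ from any starting point. Hence $|E_K|=0$ for every $K$. From almost every point of $B$, the process therefore spends an infinite time in $B$ with probability one. All three frequencies are bounded away from zero on $B$, which proves the statement. \hfill$\square$

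\section{Finite populations: proof of Theorem~\ref{th:finite}}\label{app:finite}

Write $L=\ln N$. Let $\Omega$ be the set of compositions with all $i_k\geq1$, and kill the process at time $\tau$. ``With high probability'' means with probability tending to one as $N\to\infty$.

\subsection{Averaging}

Put $\lambda(i)=\prod_ki_k^{-1}$ on $\Omega$, and extend functions by zero outside $\Omega$. In a fixed environment,
\be
\langle u,\mathcal Du\rangle_\lambda=\sum_{k\neq l}\frac{1+A^\omega_{kl}}{2N}\sum_{i\in\Omega}\lambda(i)\,i_ki_l\;u(i)\left[u(i+e_k-e_l)-u(i)\right],
\ee
where $e_k$ is the $k$th unit vector. The weight $\lambda(i)i_ki_l$ is constant along lines in the direction $e_k-e_l$. The Cauchy--Schwarz inequality on each line gives $\langle u,\mathcal Du\rangle_\lambda\leq0$, so Lemma~\ref{lem:track} applies.

Inserting $1=\sum_ki_k/N$ shows that $\lambda(\Omega)\leq m(1+L)^d/N$. The uniform distribution has a density with $\|\rho\|^2_{L^2(\lambda)}\leq N^m/|\Omega|=O(N)$. With $E=\Omega$, the prefactor in Eq.~(\ref{eq:track}) is thus $O(L^{d/2})$.

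Fix a horizon $T$ with $L\leq T\leq L^3$, and put $\ell_N=\sqrt{T\ln L}=o(T)$. Let $F$ be centered, possibly depending on $N$. A union bound over integer times shows that, with high probability,
\be\label{eq:centeredN}
\Big|\int_0^tF\,ds\Big|\leq C\ell_N\sup|F|\quad\text{for all }t\leq\min(\tau,T).
\ee
The constant does not depend on the choice of $T$.

Let $w_k=\ln(i_k+1)$. Its jumps have size $1/i_k+O(i_k^{-2})$ and occur at total rate at most $i_k$. Its drift is therefore $(A^\omega x)_k+O(1/i_k)$, and its martingale part has predictable quadratic variation $O(t)$. Doob's inequality and Eq.~(\ref{eq:centeredN}) give, with high probability and for all $t\leq\min(\tau,T)$,
\be\label{eq:w}
w_k(t)-w_k(0)=(\bar AX(t))_k+O\big(\ell_N+I(t)\big),\qquad
X(t)=\int_0^tx\,ds,\qquad I(t)=\int_0^t\frac{ds}{\min_ji_j}.
\ee

To bound $I$, fix $K$ and let $N\geq2K$. A strain with $1\leq i_j\leq K$ gains members at rate at most $K$, and loses them at a rate bounded away from zero. From any such state, $\tau$ occurs within unit time with probability at least some $c_K>0$, independent of $N$. The set of times $t<\tau\leq t+1$ has length at most one. By the Markov property, the expected time spent in such states before $\tau$ is at most $1/c_K$. Hence $\mathbb E\,I(\min(\tau,T))\leq T/K+1/c_K$. Since $K$ is arbitrary,
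\be\label{eq:I}
I(\min(\tau,T))=o(T)\quad\text{in probability.}
\ee

\subsection{Lower bounds}

With high probability, all strains start with at least $N/L$ members. Let $\tau'<\tau$ be the first time at which some $i_k\leq\sqrt N$. Up to time $\min(\tau',T)$ we have $I\leq T/\sqrt N=o(1)$. At time $\tau'$, one of the $w_k$ has fallen by $L/2-o(L)$, and none has risen by more than $o(L)$.

Since $|(\bar AX(t))_k|\leq t$, Eq.~(\ref{eq:w}) with $T=L$ gives $\tau'\geq L/3$ with high probability.

If all strains are survivors, then $x^*\cdot\bar AX=0$. Summing Eq.~(\ref{eq:w}) against $x_k^*$ shows that $\tau'\leq T$ requires $cL\leq C\ell_N$. This fails when $T$ is a sufficiently small multiple of $L^2/\ln L$.

\subsection{Upper bounds}

Suppose first that some strain is not a survivor, so that $\bar Ax^*\neq0$. If $\tau>T$, Eqs.~(\ref{eq:w}) and (\ref{eq:I}) give $|\bar AX(T)|\leq CL+o(T)$, outside an event of vanishing probability. Lemma~\ref{lem:game} then gives $|X(T)-Tx^*|\leq CL+o(T)$, and hence $T|\bar Ax^*|\leq CL+o(T)$. This fails when $T$ is a sufficiently large multiple of $L$.

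For the remaining bound, choose strains $k,l$ and a state $\omega_0$ with $a_{k,\omega_0}>a_{l,\omega_0}$. Then $A^{\omega_0}_{kj}-A^{\omega_0}_{lj}\geq c$ for every $j$. The function $Z=1_{\{\omega=\omega_0\}}(w_k-w_l)$ is $O(L)$, and its drift is at least
\be
c\,1_{\{\omega=\omega_0\}}-\frac{C}{\min_ji_j}+QZ .
\ee
Its martingale part has predictable quadratic variation $O(L^2t)$, so it is $O(L\ell_N)$ up to time $\min(\tau,T)$ with high probability. The functions $1_{\{\omega=\omega_0\}}-p_{\omega_0}$ and $QZ$ are centered, of sizes $O(1)$ and $O(L)$. By Eqs.~(\ref{eq:centeredN}) and (\ref{eq:I}), outside an event of vanishing probability, $\tau>T$ requires
\be
c\,p_{\omega_0}T\leq CL\sqrt{T\ln L}+o(T).
\ee
This fails when $T$ is a sufficiently large multiple of $L^2\ln L$. \hfill$\square$

\twocolumngrid
\begin{thebibliography}{99}

\bibitem{Lewontin} R. C. Lewontin and D. Cohen, On population growth in a randomly varying environment, Proc. Natl. Acad. Sci. USA \textbf{62}, 1056 (1969).

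\bibitem{Calvo} R. Calvo, M. A. Mu\~noz, and T. Galla, Navigating uncertainty: Risk-averse vs. risk-prone strategies in populations facing demographic and environmental stochasticity, arXiv:2409.16127.

\bibitem{Doebeli} M. Doebeli, E. C. Jaque, and Y. Ispolatov, Boom-bust population dynamics increase diversity in evolving competitive communities, Commun. Biol. \textbf{4}, 502 (2021).

\bibitem{Akin} E. Akin and V. Losert, Evolutionary dynamics of zero-sum games, J. Math. Biol. \textbf{20}, 231 (1984).

\bibitem{Knebel} J. Knebel, M. F. Weber, T. Kr\"uger, and E. Frey, Evolutionary games of condensates in coupled birth-death processes, Nat. Commun. \textbf{6}, 6977 (2015).

\bibitem{Allesina} S. Allesina and J. M. Levine, A competitive network theory of species diversity, Proc. Natl. Acad. Sci. USA \textbf{108}, 5638 (2011).

\bibitem{HI} J. Hofbauer and L. A. Imhof, Time averages, recurrence and transience in the stochastic replicator dynamics, Ann. Appl. Probab. \textbf{19}, 1347 (2009).

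\bibitem{Cauvin} P.-L. Cauvin, D. Legacci, and P. Mertikopoulos, The impact of uncertainty on regularized learning in games, in \emph{Proceedings of the 42nd International Conference on Machine Learning} (2025).

\bibitem{Allahverdyan} A. E. Allahverdyan, S. G. Babajanyan, and C.-K. Hu, Polymorphism in rapidly-changing cyclic environment, Phys. Rev. E \textbf{100}, 032401 (2019).

\bibitem{West} R. West, M. Mobilia, and A. M. Rucklidge, Survival behavior in the cyclic Lotka-Volterra model with a randomly switching reaction rate, Phys. Rev. E \textbf{97}, 022406 (2018).

\bibitem{Gaunersdorfer} A. Gaunersdorfer, Time averages for heteroclinic attractors, SIAM J. Appl. Math. \textbf{52}, 1476 (1992).

\bibitem{Danino} M. Danino, D. A. Kessler, and N. M. Shnerb, Stability of two-species communities: Drift, environmental stochasticity, storage effect and selection, Theor. Popul. Biol. \textbf{119}, 57 (2018).

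\bibitem{Dobrinevski} A. Dobrinevski and E. Frey, Extinction in neutrally stable stochastic Lotka-Volterra models, Phys. Rev. E \textbf{85}, 051903 (2012).

\bibitem{Schur} I. Schur, J. Reine Angew. Math. \textbf{139}, 155 (1911).

\bibitem{Tucker} A. W. Tucker, Dual systems of homogeneous linear relations, in \emph{Linear Inequalities and Related Systems} (Princeton University Press, 1956), p.~3.

\bibitem{Wu} L. Wu, A deviation inequality for non-reversible Markov processes, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{36}, 435 (2000).

\bibitem{Zermelo} E. Zermelo, Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung, Math. Z. \textbf{29}, 436 (1929).

\bibitem{Nash} J. Nash, Continuity of solutions of parabolic and elliptic equations, Am. J. Math. \textbf{80}, 931 (1958).

\end{thebibliography}

\end{document}
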